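# Approximate d-Separation with Hidden Variables: How Far Is the Nearest Exact Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every conditional independence (CI) read off a graph holds in a discrete distribution up to a small error, measured by conditional mutual information. How far can the distribution be, in Kullback–Leibler divergence, from one in which these CIs hold exactly? We seek bounds that do not depend on the sizes of the finite domains. For a Bayesian network the distance is known to be linear in the error.

We prove that for the CIs of a DAG with hidden variables and $n$ observed ones, the distance is at most $n\ln(4n)$ plus a term that vanishes with the error. The additive term is necessary, and its order $n\log n$ is optimal in the worst case. When each variable also has a private observed instrument, we determine the rate for every such graph: it is linear, square-root or constant, according as the largest head has one, two, or at least three vertices. Finally, in a class of graphs that includes ancestral graphs, LWF chain graphs and cyclic directed graphs, a domain-free bound exists if and only if the graph is Markov equivalent to a DAG with hidden variables.

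## 1 Introduction

A graphical model asserts a list of conditional independencies (CIs), one for each separation in a graph. Data never satisfy these assertions exactly. Constraint-based learning therefore accepts a graph when its CIs hold up to a small error, and the graph is then used as if it were correct.

Kenig [14] justified one such use. If the CIs that define a Bayesian network hold approximately, then so does every CI obtained by $d$-separation, with error at most the sum of the defining errors. This is a guarantee about individual CIs. That paper closes by asking, as an empirical matter, how well the learned model fits the distribution as a whole.

We study this question in the worst case and call it the *repair problem*. Given a distribution $P$ in which all separations hold approximately, is there a nearby distribution in which they all hold exactly? As in approximate implication, we want guarantees that depend on the graph and not on the domains of the variables.

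For Bayesian networks a known identity gives a positive answer (Example 3.2). With hidden variables there is no such identity in general. The CIs then live on overlapping marginals, and enforcing one of them disturbs the others.

**Results.** Let $\varepsilon$ be the largest conditional mutual information of a separation under $P$. By the *distance* of $P$ we mean its least divergence to a distribution, on the same finite domains, that satisfies every separation.

1. For the separations of a DAG with hidden variables and $n$ observed ones, the distance is at most $n\ln(4n)+O_n(\varepsilon+\sqrt\varepsilon)$. The repaired distribution is given by an explicit recursion.

2. The additive term has the right order. There is a graph on $2m+1$ observed variables, defined by marginal CIs alone, for which $\varepsilon\to0$ is compatible with distance at least $\ln m!-o(1)$. Thus, already on five variables, vanishing errors in all CIs do not force the distance to vanish.

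3. Suppose each variable has a private observed cause, such as an instrument or an intervention indicator. Then the worst-case distance as $\varepsilon\to0$ is $\Theta(\varepsilon)$, $\Theta(\sqrt\varepsilon)$ or $\Theta(1)$. The size of the largest *head* (Section 2.3) decides which.

4. Allow undirected edges and directed cycles, provided that no bidirected edge touches them. Then a domain-free bound exists exactly when the graph is Markov equivalent to a DAG with hidden variables. For every other graph in this class, arbitrarily small errors are compatible with arbitrarily large distance.

**Related Work.** Approximate implication was introduced by Kenig and Suciu [16] and developed for graphical models by Kenig [14, 15]. In particular, every implication from marginal CIs relaxes. Our second result shows that this does not extend to closeness to the model. The identity for Bayesian networks appears in Cowell [2] and in Friedman et al. [8].

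Richardson [20] gave the Markov properties of hidden-variable DAGs. Evans and Richardson [7] parametrized these models by heads, and our inclusion–exclusion step adapts their Möbius parametrization. The condition that heads have at most two vertices has appeared in connection with variation independence [6], and with the "simple" ancestral graphs of Hu and Evans [13]. Scores built from entropies have been proposed as substitutes for the likelihood of these models [1, 13]. Evans [5] studies the further inequality constraints that hidden variables impose. Our models are defined by the CIs alone.

The closest analogues of our bounds concern no-signalling games.

- Holenstein [11] rounds approximately no-signalling strategies of two players by correcting marginals. We use the same kind of coupling for heads of size two.
- Lancien and Winter [18] introduced sub-no-signalling strategies, and Holmgren and Yang [12] showed that three players behave differently from two.
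- Holden and Kalai [10] convert sub-no-signalling strategies of $k$ players with value close to one into no-signalling ones with value $2^{-O(k^2)}$. Our construction shares their approach of scaling down and then completing.

Our lower bounds use two classical ideas: the incompatibility of cyclically overlapping marginals [22], and the Markov combination of Dawid and Lauritzen [3].

**Organization.** Section 2 fixes notation, Section 3 defines the repair problem, and Section 4 states the theorems. Section 5 collects the lemmas behind the upper bound. Section 6 proves that bound and its tightness. Section 7 treats instruments, Section 8 treats undirected edges and cycles, and Section 9 concludes.

## 2 Preliminaries

We identify vertices with random variables, and write $AB$ for $A\cup B$ and $A-v$ for $A\setminus\{v\}$. All domains are finite and nonempty. Logarithms are natural, and $\ln^+=\max(\ln,0)$.

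### 2.1 Conditional Independence

A CI is a triple $\sigma=(A;B|C)$ of disjoint sets of variables. We write $P_S$ for the marginal of $P$ on $S$, and $I_P(\sigma)$ for the conditional mutual information $I_P(A;B|C)$. The distribution $P$ satisfies $\sigma$ exactly when $I_P(\sigma)=0$.

### 2.2 Background on Information Theory

We write $\mathrm{KL}(P\|Q)$ for the Kullback–Leibler divergence and $\mathrm{TV}(P,Q)=\sum_x(P(x)-Q(x))_+$ for the total variation distance. We use the chain rule, data processing, and Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$.

If $Q$ satisfies $\sigma=(A;B|C)$, then

$$\mathrm{KL}(P_{ABC}\|Q_{ABC})=I_P(\sigma)+\mathrm{KL}(P_{AC}\|Q_{AC})+\mathrm{KL}(P_{BC}\|Q_{BC})-\mathrm{KL}(P_C\|Q_C).\tag{1}$$

In particular,

$$I_P(\sigma)\le \mathrm{KL}(P_{ABC}\|Q_{ABC}).\tag{2}$$

### 2.3 Graphical Models

A *mixed graph* $G$ on $V$ has arrows $u\to v$, arcs $u\leftrightarrow v$ and undirected lines, and has no loops. The set $\mathrm{pa}(S)$ consists of the vertices that send an arrow into $S$, and $\mathrm{fam}(S)=S\cup\mathrm{pa}(S)$. The set $\mathrm{an}(S)\supseteq S$ consists of the vertices that reach $S$ along lines and forward arrows. A set $W$ is *ancestral* if $\mathrm{an}(W)=W$. The *districts* of a set of vertices are its connected components under arcs.

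The *moral graph* $H_W$ of an ancestral set $W$ is the undirected graph on $W$ that contains:

- all edges of $G$ inside $W$;
- a clique on $\mathrm{fam}(D)$ for every district $D$ of $W$;
- a clique on $\mathrm{pa}(L)$ for every connected component $L$ of $W$ under lines.

If $W\subseteq W'$ then $H_W\subseteq H_{W'}$. A CI $(A;B|C)$ is a *separation* if $C$ separates $A$ from $B$ in $H_{\mathrm{an}(ABC)}$. This is the usual criterion for Markov networks, DAGs, LWF chain graphs, cyclic directed graphs and ancestral graphs [9, 17, 19, 21].

A distribution is *Markov* if it satisfies all separations. Two graphs are *Markov equivalent* if they have the same separations. We use the following standard fact [19].

**Fact 2.1.** *If $Q_W$ is a product of nonnegative functions, each depending only on a clique of $H_W$, then $Q$ satisfies every separation $(A;B|C)$ with $\mathrm{an}(ABC)=W$.*

An *acyclic directed mixed graph* (ADMG) has no lines and no directed cycles. The separations of ADMGs are exactly the $d$-separations among the observed vertices of DAGs with hidden vertices. An arc stands for a hidden common cause [20].

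In an ADMG, we call a district of an ancestral set a *cell*. The *head* $\mathrm{hd}(D)$ of a cell $D$ is the set of its vertices that have no child in $\mathrm{an}(D)$. For example, in $a\to x\leftrightarrow y\leftarrow b$ the heads are the four singletons and $\{x,y\}$. In a DAG all heads are singletons.

## 3 The Repair Problem

**Definition 3.1.** For a mixed graph $G$ and a distribution $P$, let

$$\mathrm{err}_G(P)=\max_\sigma I_P(\sigma),\qquad \mathrm{dist}_G(P)=\min_Q\mathrm{KL}(P\|Q).$$

Here $\sigma$ ranges over the separations of $G$, with the empty maximum equal to $0$, and $Q$ ranges over the Markov distributions on the domains of $P$. The *repair profile* and the *gap* of $G$ are

$$\Delta_G(t)=\sup\{\mathrm{dist}_G(P):\mathrm{err}_G(P)\le t\},\qquad \gamma(G)=\lim_{t\downarrow0}\Delta_G(t),$$

where the supremum runs over all finite domains.

When $P$ is an empirical distribution, $\mathrm{dist}_G(P)$ is the log-likelihood per observation that is lost by imposing $G$. By (2), $\mathrm{err}_G(P)\le\mathrm{dist}_G(P)$. The repair problem asks for bounds in the other direction.

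**Example 3.2.** Let $G$ be a DAG on $n$ vertices, with recursive basis $\Sigma$. The best $Q$ is $\prod_vP(x_v\mid x_{\mathrm{pa}(v)})$, and $\mathrm{dist}_G(P)=\sum_{\sigma\in\Sigma}I_P(\sigma)$ [2, 8]. Hence $\Delta_G(t)\le nt$ and $\gamma(G)=0$. Together with (2), the identity also gives the bound of [14].

## 4 Formal Statement of Results

### 4.1 Repair with Hidden Variables

**Theorem 4.1.** *Let $G$ be an ADMG on $n$ vertices, and let $\nu$ be the sum of $|H|-1$ over its heads $H$. For every $P$, with $\varepsilon=\mathrm{err}_G(P)$,*

$$\mathrm{dist}_G(P)\le n\varepsilon+\nu\left(n\varepsilon+\sqrt{2n\varepsilon}\right)+n\ln(4n).$$

*If every head has at most two vertices, then $\nu\le\binom n2$ and the term $n\ln(4n)$ can be omitted.*

No positivity assumption is made on $P$.

**Theorem 4.2.** *For $m\ge2$, let $S_m$ be the graph on $2m+1$ vertices with arcs $y\leftrightarrow x_i\leftrightarrow a_i$, $i=1,\dots,m$. Then $\gamma(S_m)\ge\ln m!$. Consequently, the largest gap of an ADMG on $n$ vertices is $\Theta(n\log n)$.*

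### 4.2 Repair with Instruments

Let $G^+$ be obtained from $G$ by giving each vertex a new observed parent, its *instrument*, which has no other edge. The heads of $G^+$ are those of $G$ together with the instruments as singletons.

**Theorem 4.3.** *Let $G$ be an ADMG with at least two vertices, whose largest head has $k$ vertices. As $t\downarrow0$,*

$$\Delta_{G^+}(t)=\begin{cases}\Theta(t)&\text{if }k=1,\\ \Theta(\sqrt t)&\text{if }k=2,\\ \Theta(1)&\text{if }k\ge3,\end{cases}$$

*with constants depending only on $G$. If $k\ge3$, there are distributions with arbitrarily small $\mathrm{err}_{G^+}$ whose total variation distance from every Markov distribution on the same domains is at least $1/13$.*

### 4.3 Repair with Lines and Cycles

A *block* is a maximal set of at least two vertices that all reach one another along lines and forward arrows. Every line and every directed cycle lies in a block.

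**Theorem 4.4.** *Let $G$ be a mixed graph in which no arc has an endpoint in a block. Then $\gamma(G)<\infty$ if and only if $G$ is Markov equivalent to an ADMG. Otherwise $\Delta_G(t)=\infty$ for every $t>0$.*

The hypothesis holds for all ADMGs, for all ancestral graphs (which represent hidden and selection variables), for all LWF chain graphs, and for all directed graphs, cyclic or not.

## 5 Properties of Cell Factorizations

In this section and the next, $G$ is an ADMG with a fixed topological order. We fix $P$ and put $\varepsilon=\mathrm{err}_G(P)$. Three properties follow directly from the definitions.

- **(C1)** A cell $D$ is a district of $\mathrm{an}(D)=\mathrm{an}(\mathrm{hd}(D))$, so it is determined by its head. The last vertex of $D$ belongs to $\mathrm{hd}(D)$.
- **(C2)** Let $v$ have no child in the ancestral set $A\ni v$, and let $D$ be its district in $A$. Then $v\in\mathrm{hd}(D)$. The districts of $A-v$ are those of $D-v$ and the other districts $D'$ of $A$. For the latter, $v\notin\mathrm{fam}(D')$.
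- **(C3)** If $U\subseteq\mathrm{hd}(D)$, then $\mathrm{an}(D)\setminus U$ is ancestral, and the vertices of $\mathrm{hd}(D)\setminus U$ have no child in it.

A *system* assigns to each cell $D$ a nonnegative function $r_D$ of $x_{\mathrm{fam}(D)}$. If the districts of a set $U$ are cells, we write $r_U$ for the product of their functions, with $r_\emptyset=1$. The system is *consistent* if

$$\sum_{x_v}r_D=r_{D-v}\qquad\text{for every cell }D\text{ and every }v\in\mathrm{hd}(D).\tag{3}$$

**Lemma 5.1.** *If $r$ is consistent, then $Q=r_V$ is a Markov distribution.*

*Proof.* By (C2) and (3), $\sum_{x_v}r_A=r_{A-v}$ whenever $A$ is ancestral and $v$ has no child in $A$. Given an ancestral $A$, sum out the vertices of $V\setminus A$ from last to first. This gives $Q_A=r_A$. Taking $A=\emptyset$ shows that $Q$ has mass one. Fact 2.1 shows that $Q$ is Markov. ∎

The distribution $P$ suggests a system, which need not be consistent. For a cell $D$ and $v\in D$, let $D_v$ be the district of $v$ in $\{u\in D:u\le v\}$, and let $T_v=\mathrm{fam}(D_v)-v$. Define

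$$p_D=\prod_{v\in D}P(x_v\mid x_{T_v}),$$

taking undefined conditionals to be uniform. All these functions are positive on the support of $P$. There we measure the failure of (3) by

$$b_{D,v}=\ln^+\frac{\sum_{x_v}p_D}{p_{D-v}},\qquad v\in\mathrm{hd}(D).$$

**Lemma 5.2.** *For every ancestral $A$, the function $p_A$ is a distribution, and $\mathrm{KL}(P_A\|p_A)\le n\varepsilon$. Moreover,*

$$\sum_{D}\sum_{v\in\mathrm{hd}(D)}\mathbb E_P\,b_{D,v}\le\nu\left(n\varepsilon+\sqrt{2n\varepsilon}\right).$$

*Proof.* The function $p_A$ is a Bayesian network on $A$ with parent sets $T_v$. Writing $A_{<v}$ for the vertices of $A$ before $v$, the chain rule gives

$$\mathrm{KL}(P_A\|p_A)=\sum_{v\in A}I_P(v;A_{<v}\setminus T_v\mid T_v).$$

The set $A_{<v}\cup\{v\}$ is ancestral, and the neighbours of $v$ in its moral graph are exactly $T_v$. So each term belongs to a separation and is at most $\varepsilon$.

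If $v$ is the last vertex of $D$, then $\sum_{x_v}p_D=p_{D-v}$, so $b_{D,v}=0$. By (C1), exactly $\nu$ pairs $(D,v)$ remain.

Fix one of them, and let $A=\mathrm{an}(D)$, $R=P_{A-v}$, $\alpha=\sum_{x_v}p_A$ and $\beta=p_{A-v}$. By (C2), $b_{D,v}=\ln^+(\alpha/\beta)$. By the first part and data processing, $\mathrm{KL}(R\|\alpha)$ and $\mathrm{KL}(R\|\beta)$ are at most $n\varepsilon$. Since $\ln^+u\le(u-1)_+$, we have

$$\mathbb E_R\ln^+\frac\alpha R\le\mathrm{TV}(R,\alpha),\qquad \mathbb E_R\ln^+\frac R\beta=\mathrm{KL}(R\|\beta)+\mathbb E_R\ln^+\frac\beta R\le n\varepsilon+\mathrm{TV}(R,\beta).$$

Adding these and applying Pinsker's inequality gives $\mathbb E_P\,b_{D,v}\le n\varepsilon+\sqrt{2n\varepsilon}$. ∎

We will build $r$ by induction on the size of the cell. Once $r$ is defined on cells smaller than $D$, we rescale $p_D$ so that it fits under the required marginals:

$$s_D=p_D\cdot\min_{v\in\mathrm{hd}(D)}\frac{r_{D-v}}{\sum_{x_v}p_D},$$

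with $s_D=0$ where $p_D=0$. This is a function of $x_{\mathrm{fam}(D)}$, and

$$\sum_{x_v}s_D\le r_{D-v}\qquad\text{for every }v\in\mathrm{hd}(D).\tag{4}$$

**Lemma 5.3.** *Let $0<\theta\le1$. If $r$ is consistent and $r_D\ge\theta s_D$ for every cell $D$, then*

$$\mathrm{KL}(P\|r_V)\le n\varepsilon+\nu\left(n\varepsilon+\sqrt{2n\varepsilon}\right)+n\ln(1/\theta).$$

*Proof.* Fix a point in the support of $P$, and let $\ell_U=\ln(p_U/r_U)$. The hypothesis gives

$$\ell_D\le\ln(1/\theta)+\max_{v\in\mathrm{hd}(D)}\left(b_{D,v}+\ell_{D-v}\right).$$

The districts of $D-v$ are disjoint proper subsets of $D$, so no cell lies in two of them. Induction on $|D|$ therefore yields

$$\ell_D\le|D|\ln(1/\theta)+\sum_{D'\subseteq D}\ \sum_{v\in\mathrm{hd}(D')}b_{D',v},$$

where $D'$ ranges over cells. Sum this over the districts of $V$. Then apply Lemma 5.2 to both terms of

$$\mathrm{KL}(P\|r_V)=\mathrm{KL}(P\|p_V)+\mathbb E_P\,\ell_V.\qquad∎$$

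## 6 Repair with Hidden Variables

We prove Theorem 4.1. By Lemmas 5.1 and 5.3, it suffices to construct a consistent system with $r_D\ge\theta s_D$. We need $\theta=1$ when all heads have at most two vertices, and $\theta=1/(4n)$ in general.

**Case 1: all heads have at most two vertices.** If $\mathrm{hd}(D)=\{v\}$, put $r_D=r_{D-v}\,P(x_v\mid x_{T_v})$. This satisfies (3), and it equals $s_D$ wherever $p_D>0$.

If $\mathrm{hd}(D)=\{u,v\}$, fix the values of the other variables in $\mathrm{fam}(D)$, and let

$$\alpha(x_u)=r_{D-v}-\sum_{x_v}s_D,\qquad \beta(x_v)=r_{D-u}-\sum_{x_u}s_D.$$

Both are nonnegative by (4). By (C2), (C3) and consistency on smaller cells, both have total mass

$$\mu=r_{D-u-v}-\sum_{x_u,x_v}s_D.$$

Put $r_D=s_D+\alpha\beta/\mu$, or $r_D=s_D$ if $\mu=0$. Then (3) holds and $r_D\ge s_D$.

**Case 2: arbitrary heads.** Three or more prescribed marginals need not have a joint extension. To guarantee one, we keep most of the mass of every variable on a single value.

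Choose a value $0$ in each domain. For $1\le d\le n$ let $\theta_d=1/(4n-2d)$. These numbers increase with $d$ and lie between $1/(4n)$ and $1/(2n)$. Along with (3), we maintain

$$\sum_{x_v\ne0}r_D\le\theta_{|D|}\,r_{D-v}\qquad\text{for every }v\in\mathrm{hd}(D).\tag{5}$$

Let $D$ be a cell of size $d$ with head $H$, and fix the values of $\mathrm{fam}(D)\setminus H$. For $S\subsetneq H$, let $f_S(x_S)=r_{D\setminus(H\setminus S)}$. By (C2), (C3) and the induction hypothesis, every $v\in S$ satisfies

$$\sum_{x_v}f_S=f_{S-v},\qquad \sum_{x_v\ne0}f_S\le\theta_{d-|H\setminus S|}\,f_{S-v}.\tag{6}$$

At the points $x_H$ with no zero coordinate, define $f_H=s_D/(4n)$.

Now let $x_H$ be any point. Let $Z$ be the set of its zero coordinates, and $S=H\setminus Z$. For $U\subseteq Z$, let $M_U$ be the sum of $f_{SU}(x_S,y_U)$ over all $y_U$ with no zero coordinate. Define

$$r_D(x_H)=\sum_{U\subseteq Z}(-1)^{|U|}M_U.\tag{7}$$

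We check four properties.

*Nonnegativity.* By (4) and (6), $M_{U\cup\{w\}}\le M_U/(2n)$ for $w\in Z\setminus U$. So the level sums $L_j=\sum_{|U|=j}M_U$ satisfy $L_{j+1}\le\frac{|Z|}{2n}L_j$. The alternating sum (7) therefore lies between $L_0-L_1$ and $L_0$, which gives

$$\left(1-\frac{|Z|}{2n}\right)f_S(x_S)\le r_D(x_H)\le f_S(x_S).\tag{8}$$

*Consistency.* Fix $v\in H$ and a point $x_{H-v}$ with zero set $Z'$. Let $S'=(H-v)\setminus Z'$, and form the sums $M_U$ from $x_{S'}$. Then

$$r_D(x_{H-v},0)=\sum_{U\subseteq Z'}(-1)^{|U|}\left(M_U-M_{U\cup\{v\}}\right),\qquad \sum_{x_v\ne0}r_D=\sum_{U\subseteq Z'}(-1)^{|U|}M_{U\cup\{v\}}.$$

The total is $\sum_{U\subseteq Z'}(-1)^{|U|}M_U$. By the first part of (6) and inclusion–exclusion, this equals $f_{H-v}(x_{H-v})$. This proves (3).

*The invariant (5).* Let $z=|Z'|$. If $z=0$, then (5) follows from (4). Suppose $z\ge1$. The argument for (8), applied to the sum just obtained, gives $f_{H-v}\ge(1-\frac z{2n})f_{S'}$. Using (8) and (6),

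$$\sum_{x_v\ne0}r_D\le\sum_{x_v\ne0}f_{S'\cup\{v\}}\le\theta_{d-z}f_{S'}\le\frac{\theta_{d-z}}{1-z/(2n)}\,f_{H-v}\le\theta_d\,f_{H-v}.$$

The last step holds because $4n-2d+2z\le4n$, so that $(4n-2d+2z)(1-\frac z{2n})\ge4n-2d$.

*Domination.* If $x_H$ has no zero coordinate, then $r_D=s_D/(4n)$. If $x_v=0$ for some $v\in H$, then (3), (5) and (4) give $r_D\ge r_{D-v}/2\ge s_D/2$.

This completes the proof of Theorem 4.1. ∎

### Tightness of Bound

We prove Theorem 4.2. Let $y$ be a uniformly random table with $N$ entries, each in $\{1,\dots,L\}$. Let $a_1,\dots,a_m$ be independent uniform positions, independent of $y$, and let $x_i=y(a_i)$. Call this distribution $P$.

*The errors are small.* Every set $A$ is ancestral in $S_m$. If $y\in A$, each district of $A$ other than that of $y$ is a single $a_i$ with $x_i\notin A$. Such an $a_i$ is independent of the rest of $A$, so Fact 2.1 applies.

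If $y\notin A$, compare $P$ with the uniform distribution $U$, which satisfies every CI. Given the positions, the vector $(x_i)$ is uniform on $L^j$ values, where $j$ is the number of distinct positions. Hence, by (2),

$$\mathrm{err}_{S_m}(P)\le\mathrm{KL}(P_{V-y}\|U_{V-y})=\mathbb E[m-j]\ln L\le\binom m2\frac{\ln L}{N}.\tag{9}$$

*The distance is large.* Let $Q$ be Markov with $\mathrm{KL}(P\|Q)<\infty$. Every vector of positions $a=(a_i)$ then has positive probability under $Q$. Let $\eta=L^{-1/2}$, and let $E_i$ be the event

$$x_i=y(a_i)\quad\text{and}\quad Q(x_i\mid a_i)\le\eta.$$

For each $a_i$, at most $\sqrt L$ values of $x_i$ fail the second condition. So $E=\bigcap_iE_i$ has $P(E)\ge1-m\eta$.

For $S\subseteq\{1,\dots,m\}$, the probability

$$c(S,a_S)=Q\Big(\bigcap_{i\in S}E_i\ \Big|\ a\Big)$$

depends only on $a_S$. Indeed, the other positions become isolated vertices once their $x_j$ are removed.

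Evaluate these probabilities at a vector $a$ in which all $a_j$ with $j\notin S$ equal the same position $q$. For distinct $j,j'\notin S$, the event $E_j\cap E_{j'}$ forces $x_j=x_{j'}$. Given $a$, these two variables are independent, with laws $Q(\cdot\mid a_j)$ and $Q(\cdot\mid a_{j'})$. Hence $Q(E_j\cap E_{j'}\mid a)\le\eta$, and Bonferroni's inequality gives

$$\sum_{j\notin S}c\big(S\cup\{j\},(a_S,q)\big)\le c(S,a_S)+m^2\eta.$$

Let $c_s$ be the average of $c(S,a_S)$ over uniform $S$ of size $s$ and uniform $a_S$. Averaging the last inequality over $S$, $a_S$ and $q$ gives $(m-s)c_{s+1}\le c_s+m^2\eta$. Since $c_0=1$,

$$c_m\le\frac1{m!}+m^3\eta.$$

Let $\tilde Q=P(a)\,Q(\cdot\mid a)$, so that $\tilde Q(E)=c_m$. With $h_2$ the binary entropy, the chain rule and data processing give

$$\mathrm{KL}(P\|Q)\ge\mathrm{KL}(P\|\tilde Q)\ge P(E)\ln\frac1{c_m}-h_2(P(E)).$$

As $L\to\infty$, this is at least $\ln m!-o(1)$, uniformly in $N$ and $Q$. For each $L$, the bound (9) tends to zero as $N\to\infty$. Therefore $\gamma(S_m)\ge\ln m!$.

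For even $n$, add an isolated constant variable. Theorem 4.1 gives the matching upper bound. ∎

## 7 Repair with Instruments

We prove Theorem 4.3. All the upper bounds follow from Theorem 4.1 applied to $G^+$. For $k=1$, let two instruments have mutual information $t$, and keep every other variable constant. Then $\mathrm{err}=t\le\mathrm{dist}$.

For the other lower bounds, fix a cell $D$ whose head $H$ has $k\ge2$ vertices. Call two vertices of $H$ *linked* if a path of arcs in $D$ joins them and has no inner vertex in $H$. The linked pairs form a connected graph on $H$.

If $v\in H$ has instrument $i$, then in $G^+$ the set $\mathrm{an}(D)-v$ is ancestral, and $i$ is isolated in its moral graph. So, in every Markov distribution,

$$i\ \text{ is independent of }\ \mathrm{an}(D)\setminus\{v,i\}.\tag{10}$$

In both constructions below, the variables that are not mentioned have a single value.

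### 7.1 Heads of Size Two

Let $H=\{x,y\}$, with instruments $a$ and $b$, and take a path that links $x$ and $y$. The variables on the path and the two instruments take values $\pm1$. Let $X$ be the product of $x$ and the inner vertices of the path. For $0<\delta<1$, let $P$ have density

$$1+(1-2\delta)Xy+\delta\,ab\,(X-y)$$

with respect to the uniform distribution. The events $F^\pm=\{X=\pm ab,\ y=\mp ab\}$ have $P(F^+)=\delta$ and $P(F^-)=0$.

If an ancestral set contains the whole path, all nonconstant variables lie in the family of one district, and Fact 2.1 applies. If it omits a vertex of the path, summing out that vertex leaves the density $1+\delta abX$ or $1-\delta aby$. Each has divergence at most $\delta^2$ from uniform. By (2), $\mathrm{err}(P)\le\delta^2$.

Let $Q$ be Markov with $\mathrm{KL}(P\|Q)<\infty$, and let $\tilde Q=P(a,b)\,Q(\cdot\mid a,b)$. By (10), $\mathbb E_Q[X\mid a,b]$ depends only on $a$, and $\mathbb E_Q[y\mid a,b]$ depends only on $b$. Since $P(a,b)$ is uniform, $\mathbb E_{\tilde Q}[ab(X-y)]=0$. Thus $F^+$ and $F^-$ have the same probability $q$ under $\tilde Q$, and

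$$\mathrm{KL}(P\|Q)\ge\delta\ln\frac\delta q+(1-\delta)\ln\frac{1-\delta}{1-2q}\ge\delta\ln2.$$

Taking $\delta=\sqrt t$ gives $\Delta_{G^+}(t)\ge\sqrt t\,\ln2$.

### 7.2 Heads of Size at Least Three

Some $y\in H$ is linked to two other vertices $x,z\in H$. Let $a,b,c$ be the instruments of $x,y,z$, respectively. Make them independent and uniform on $\mathbb Z_N$, where $N\ge13$.

**The distribution.** A *table* is a function $\mathbb Z_N\to\{0,1\}$. Place hidden tables $\lambda_1,\dots,\lambda_r$ on the consecutive arcs of a linking path from $y$ to $x$. Place hidden tables $\lambda'_1,\dots,\lambda'_s$ on a linking path from $y$ to $z$. All tables are uniform and independent of each other and of the instruments, with one exception:

$$\lambda'_1(j)=\lambda_1(-b-j)\qquad\text{for all }j\in\mathbb Z_N.$$

Each inner vertex records the XOR of the tables on its two arcs, which we call a *mask*. A vertex on both paths records both of its masks. Finally,

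$$y=\lambda_1,\qquad x=\lambda_r(a),\qquad z=\lambda'_s(c).$$

This defines $P$.

Let $X$ be the XOR of $x$ with entry $a$ of every mask of the first path. Let $Z$ be the XOR of $z$ with entry $c$ of every mask of the second path. Under $P$,

$$X=y(a),\qquad Z=y(-b-c).\tag{11}$$

**The errors are small.** Let $A$ be ancestral and suppose $y\in A$. Each hidden table is used only by the endpoints of its arc, and those endpoints that lie in $A$ belong to one district. The factor that ties $\lambda'_1$ to $\lambda_1$ involves two arcs at $y$ and the parent $b$ of $y$. So the hidden tables can be summed out district by district, and Fact 2.1 applies.

Suppose $y\notin A$. The masks are uniform, and independent of each other and of $(a,b,c,\lambda_1)$. Given the masks and instruments, $X$ and $Z$ are independent fair bits if $a+b+c\ne0$, and are the same fair bit otherwise. So the marginal of $P$ that omits $y$ has divergence $(\ln2)/N$ from uniform. By (2), $\mathrm{err}(P)\le(\ln2)/N$.

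**The distance is large.** Let $Q$ be Markov, and let $\delta=\mathrm{TV}(P,Q)$. Consider the events

$$F_1=\{X\ne y(a)\},\qquad F_2=\{Z\ne y(-b-c)\},\qquad F_3=\{X\ne Z\}.$$

By (11), $P(F_1)=P(F_2)=0$ and $P(F_3)=\frac12(1-\frac1N)$. On the rare event $K=\{a+b+c=0\}$, every outcome in $F_3$ lies in $F_1\cup F_2$. We use (10) to transfer this inclusion from $K$ to typical outcomes.

For $i\in\{a,b,c\}$, let $q_i$ be the marginal of $i$ under $Q$, and define

$$w_i=\min\Big(1,\frac1{Nq_i}\Big),\qquad u_i=Nq_iw_i=\min(Nq_i,1).$$

Each $q_i$ is within $\delta$ of uniform in total variation. Hence the uniform averages of $1-w_i$ and of $1-u_i$ are at most $\delta$. Define the measure

$$\Phi(F)=N\,\mathbb E_Q\big[\mathbf 1_{F\cap K}\,w_a(a)\,w_b(b)\,w_c(c)\big].$$

The event $F_1$ involves neither $z$ nor $c$. By (10) we can sum out $c$, and obtain

$$\Phi(F_1)=\mathbb E_Q\big[\mathbf 1_{F_1}w_a(a)\,w_b(b)\,u_c(-a-b)\big]\le Q(F_1)\le\delta.$$

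Summing out $a$ gives $\Phi(F_2)\le\delta$ in the same way. The event $F_3$ involves neither $y$ nor $b$, so

$$\Phi(F_3)=\mathbb E_Q\big[\mathbf 1_{F_3}w_a(a)\,w_c(c)\,u_b(-a-c)\big]\ge P(F_3)-4\delta.$$

Here replacing $Q$ by $P$ costs at most $\delta$, and removing each of the three weights costs at most $\delta$.

Since $\Phi(F_3)\le\Phi(F_1)+\Phi(F_2)$, we get $\delta\ge(1-1/N)/12\ge1/13$. Letting $N\to\infty$ and applying Pinsker's inequality gives $\gamma(G^+)\ge2/169$. ∎

## 8 Repair with Lines and Cycles

We prove Theorem 4.4. The gap depends only on the separations, so the "if" direction follows from Theorem 4.1. For the converse, we first identify an obstruction to repair. We then show that a graph without this obstruction can be turned into an ADMG.

**Lemma 8.1.** *Let $(A;B|C)$ be a separation, and let $Q^1,Q^2$ be Markov distributions on common domains with $Q^1_C=Q^2_C$. Suppose that $R=Q^1_{AC}\,Q^2_{B|C}$ violates a separation $\tau$ whose variables lie in $ABC$. Then $\Delta_G(t)=\infty$ for every $t>0$.*

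*Proof.* Let $P^i$ consist of $j$ independent copies of $Q^i$. Let $P$ be the mixture of $P^1$, $P^2$ and a point mass, with weights $w$, $w$ and $1-2w$. Let $\eta$ be the entropy of these weights. All three components are Markov, so $\mathrm{err}(P)\le\eta$.

Let $Q$ be Markov. The mixture label has entropy $\eta$, and so

$$w\,\mathrm{KL}(P^1\|Q)+w\,\mathrm{KL}(P^2\|Q)\le\mathrm{KL}(P\|Q)+\eta.$$

Now apply (2) to $\tau$, and (1) to $(A;B|C)$:

$$j\,I_R(\tau)\le\mathrm{KL}(R^{\otimes j}\|Q_{ABC})\le\mathrm{KL}(P^1\|Q)+\mathrm{KL}(P^2\|Q).$$

Hence $\mathrm{dist}(P)\ge wj\,I_R(\tau)-\eta$. Choose $w>0$ with $\eta\le t$, and let $j\to\infty$. ∎

For the next two lemmas, $G$ is as in Theorem 4.4 and $K$ is a block. We write $W=\mathrm{an}(K)$ and $\Pi=\mathrm{pa}(K)\setminus K$. Let $F$ be the subgraph of $H_W$ induced on $K\cup\Pi$. The set $K$ is connected in $F$.

**Lemma 8.2.** *If $\gamma(G)<\infty$, then $\Pi$ is a clique of $F$, and $F$ is chordal.*

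*Proof.* Call a distribution *admissible* if three conditions hold: the variables outside $K\cup\Pi$ equal $0$, the variables of $\Pi$ are mutually independent, and all separations of the undirected graph $F$ are satisfied.

An admissible distribution is Markov to $G$. Indeed, let $(A;B|C)$ be a separation of $G$. If $\mathrm{an}(ABC)$ contains $K$, its moral graph contains $F$. If not, it is disjoint from $K$, and its variables are mutually independent.

Let $J_T$ be the distribution in which the variables of $T$ equal one common fair bit and all others equal $0$. It is admissible if $T$ is connected in $F$ and $|T\cap\Pi|\le1$.

If the conclusion of the lemma fails, one of the following three cases occurs. In each we apply Lemma 8.1. The word "rest" means all other variables of $W$.

*Case 1: some $p,p'\in\Pi$ are nonadjacent in $F$.* Use the separation $(p;p'\mid\text{rest})$, with $Q^1=J_{K\cup\{p\}}$ and $Q^2=J_{K\cup\{p'\}}$. Then $R=J_{K\cup\{p,p'\}}$. It violates $(p;p'\mid W\setminus(K\cup\{p,p'\}))$. This is a separation, because $W\setminus K$ is ancestral and $H_{W\setminus K}\subseteq H_W$.

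*Case 2: a chordless cycle $Z$ of $F$, of length at least four, has at most one vertex in $\Pi$.* Take nonadjacent $a,b\in Z$, and use $(a;b\mid\text{rest})$, with $Q^1=J_{Z-a}$ and $Q^2=J_{Z-b}$. Then $R=J_{Z-a-b}$. It violates the separation $(Z_1;Z_2\mid\text{rest})$, where $Z_1$ and $Z_2$ are the two paths that form $Z-a-b$.

*Case 3: $F$ has a chordless cycle $p,z_1,\dots,z_m,p'$, with $p,p'\in\Pi$, all $z_i\in K$, and $m\ge2$.* Under $Q^1$, let $p,p'$ be independent fair bits, and let every $z_i$ equal $p\oplus p'$. Under $Q^2$, let $z_1,p'$ be independent fair bits. In both, all other variables equal $0$.

Clearly $Q^2$ is admissible. So is $Q^1$: a set that separates two vertices of the cycle contains some $z_i$, and given $z_i$ only the adjacent pair $p,p'$ remains random.

Use the separation $(p;z_2\cdots z_m\mid\text{rest})$. Under $R$ we have $z_1=p\oplus p'$ and $z_2=\dots=z_m=0$. This violates the separation $(z_1;p'\mid\text{rest})$. ∎

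**Lemma 8.3.** *If $\Pi$ is a clique of $F$ and $F$ is chordal, then $G$ is Markov equivalent to a graph $G'$ with the same arcs, whose blocks are those of $G$ other than $K$.*

*Proof.* A vertex is *simplicial* if its neighbours form a clique. By Dirac's theorem [4], a chordal graph is complete or has two nonadjacent simplicial vertices. Since $\Pi$ is a clique, we can repeatedly delete from $F$ a simplicial vertex that lies in $K$.

Reversing the deletions gives an order $k_1,\dots,k_m$ of $K$ in which the neighbours $N_i$ of $k_i$ in $\Pi\cup\{k_1,\dots,k_{i-1}\}$ form a clique. Obtain $G'$ by replacing all edges inside $K$, and all arrows into $K$, with the arrows $N_i\to k_i$. This removes the block $K$ and changes no other block.

Deleting a simplicial vertex preserves connectivity, so $N_i$ meets $K$ for every $i\ge2$. Hence $k_1$ is an ancestor of all of $K$ in $G'$. Also, if $p\in\Pi\cap N_i$ and $i\ge2$, then $p\in N_j$ for some $j<i$, because $N_i$ is a clique. Hence $N_1=\Pi$.

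Consider a CI $(A;B|C)$, and let $Y$ and $Y'$ be the ancestral closures of $ABC$ in $G$ and $G'$. If $Y$ is disjoint from $K$, the two moral graphs coincide. Otherwise, the previous paragraph shows that $Y'=Y\setminus U$ for some $U\subseteq K-k_1$. Every $G'$-child in $Y$ of a vertex of $U$ lies in $U$.

Let $E$ be the set of moral edges contributed by the districts and line components in $Y\setminus K$, including their own edges and their incoming arrows. This set is the same in $G$ and $G'$, and none of its edges touches $U$. Since $N_1=\Pi$,

$$H_Y(G)=E\cup F,\qquad H_{Y'}(G')=E\cup(F\setminus U).$$

Delete the vertices of $U$ from $H_Y(G)$ in decreasing order of index. When $k_i$ is deleted, its neighbours are exactly $N_i$, so it is simplicial. Deleting a simplicial vertex outside $ABC$ does not affect whether $C$ separates $A$ from $B$. Thus $G$ and $G'$ have the same separations. ∎

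If $\gamma(G)<\infty$, Lemmas 8.2 and 8.3 remove one block. They preserve both the gap and the hypothesis on arcs, so we can repeat until no block is left. The resulting graph is an ADMG. Finally, $\Delta_G$ is nondecreasing, so $\gamma(G)=\infty$ means that $\Delta_G(t)=\infty$ for all $t>0$. This proves Theorem 4.4. ∎

## 9 Conclusion and Discussion

Approximate separation certifies the fit of a Bayesian network with linear error. With hidden variables it still certifies the fit on all finite domains, but in general only up to an additive term, whose worst-case order is $n\log n$. With an instrument on every variable, this term is zero exactly when all heads have at most two vertices. Among graphs in which no arc touches a block, the CI structures of hidden-variable DAGs are the only ones that admit a domain-free certificate.

Our model of an ADMG consists of all distributions that satisfy its separations. The marginals of a hidden-variable DAG may form a smaller set [5]. The lower bounds therefore hold for that set too, while the upper bounds need not.

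Three questions remain. First, we have not characterized the ADMGs of gap zero when there are no instruments. Heads of size at most two are sufficient, but they are not necessary: a triangle of arcs has no separations at all. Second, the factor $\nu$ in Theorem 4.1 can be exponential in $n$, and we do not know whether this is needed. Third, Theorem 4.4 does not cover arcs that touch a block, or chain graphs under the alternative (AMP) Markov property.
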